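# MESH INDEPENDENCE OF INEXACT RESTORATION FOR OPTIMAL CONTROL OF CONVEX SCALAR CONSERVATION LAWS WITH SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal-cost optimal control problem is considered for a one-dimensional scalar conservation law with uniformly convex flux and smooth, compactly supported data. Shocks may form and merge, provided that no characteristics focus and no shocks collide exactly at the final time. The problem is discretized by a central scheme with mesh size $h$ and viscosity $\varepsilon\in[h^{1-\alpha},h^{\alpha}]$, $0<\alpha\le 1/2$, and by an explicit strong stability preserving Runge–Kutta scheme. The reduced discrete cost is proved to have an asymptotic expansion to all orders, which can be differentiated any number of times with respect to the control. Three results follow near a nondegenerate minimizer. First, extrapolation approximates the optimal control to any prescribed order in $h$. Second, inexact restoration (IR), with the state and costate restored to a polynomially small tolerance and one Newton step in the optimality phase, converges quadratically with radius and rate independent of the mesh. Third, full-step Newton's method for the discrete optimality system, started from the same point, needs at least $c\log(1/h)$ iterations. The last result assumes that the initial error displaces a shock and that the control does not enter the source near the final time.

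**Key words.** optimal control, inexact restoration, Runge–Kutta discretization, conservation law, shock, mesh independence principle

**AMS subject classifications.** 49M15, 49M25, 35L65, 65K10, 65M12

## 1. Introduction

An optimal control problem is usually solved by discretizing it and passing the result to a method of nonlinear programming. Kaya [16] studied this procedure for ordinary differential equations, using Runge–Kutta schemes and the local inexact restoration (IR) method of Birgin and Martínez [4]; see also [2, 17, 18]. An IR iteration first moves toward the constraint set and then reduces the Lagrangian along a tangent plane.

Kaya observed numerically that the iteration does not deteriorate under mesh refinement, and he suggested that IR should be especially suitable for partial differential equations. In his experiment, however, IR and Newton's method took about equally many steps. One would therefore like to know whether there is a natural class of problems on which restoration makes an essential difference. We show that conservation laws with shocks form such a class. Three questions have to be answered:

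(i) Does the discrete problem approximate the continuous one well enough for second-order optimization?

(ii) Does IR converge at a mesh-independent rate?

(iii) Could the same be achieved without restoration?

Mesh independence of Newton's method is classical for smooth operator equations and for generalized equations [1, 10]. Recent quadratic convergence results for methods that iterate on the control alone are given in [7, 11]. These theories rely on a smooth state equation. When a shock is present, its position depends on the control, and the state is not differentiable with respect to the control even in $L^1$. Bressan and Marson [5] and Ulbrich [22] developed first-order calculi for this situation, and Castro, Palacios, and Zuazua [8] designed a descent method that treats shock positions separately.

Question (i) is delicate even for first derivatives. Giles [13] found that discrete adjoints can have the wrong limit when a shock occupies a fixed number of cells. The closest earlier work is by Giles and Ulbrich [14]. They used explicit Euler steps and viscosity $\varepsilon=h^{\gamma}$, $2/3<\gamma<1$, so that the number of cells in a shock grows under refinement. They proved convergence of linearized functionals and of adjoints, also when shocks form and merge. We adopt their spatial discretization.

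We know of no corresponding result for second derivatives. The discrete Hessian contains terms of size $1/\varepsilon$, which must cancel, and a uniform quadratic rate calls for a bound on third derivatives as well. Theorem 1 gives convergence of the derivatives of every order, together with a complete error expansion. This answers (i). Theorem 2 and Corollary 2 answer (ii) affirmatively, and Theorem 3 answers (iii) negatively for full-step Newton's method. The version of IR used here restores the costate as well as the state, and its feasibility tolerance is tighter than that in [16].

Several ingredients are borrowed. Smooth approximate solutions of difference schemes go back to Strang [21]. Vanishing viscosity expansions away from shocks were established by Fleming and Souganidis [12], and expansions across shocks by Goodman and Xin [15]. Matched expansions are also the tool of [14]. Pierce and Giles [19] corrected functionals for viscous error in shocked flows.

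Our proof never expands a linearized or adjoint equation. We take the difference of the two potentials meeting at a shock as the fast variable, which removes all matching and solvability conditions. A comparison argument then gives the *values* of the discrete cost to all orders, and interpolation gives the derivatives.

Section 2 states the problem. Section 3 introduces the discretization and proves the expansion. Section 4 treats the IR method, and section 5 compares it with Newton's method.

## 2. Optimal control problem

Let $U$ be a real Hilbert space with norm $|\cdot|$. We consider

$$
(\mathrm P)\quad
\begin{cases}
\text{minimize} & J(u)=\Phi(u)+\displaystyle\int_{\mathbb R}\psi(x,y(T,x))\,dx,\quad u\in U,\\[1mm]
\text{subject to} & y_t+f(y)_x=g(t,x,u),\quad y(0,x)=y^{\rm in}(x,u),
\end{cases}
$$

where $y$ is the entropy solution. We work near a fixed control $u^*$.

**(A1)** The flux is of class $C^\infty$, $f(0)=0$, and $0<c_0\le f''\le c_1$. The functions $y^{\rm in},g,\psi,\Phi$ are of class $C^\infty$, with derivatives of each order bounded on bounded sets. For $|u-u^*|\le1$, the functions $y^{\rm in},g,\psi$ vanish when $|x|\ge R$.

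Let $v^{\rm in}$ and $G$ be the primitives in $x$ of $y^{\rm in}$ and $g$ that vanish at $-\infty$. Then $y=v_x$, where $v$ is the viscosity solution of

$$
v_t+f(v_x)=G,\qquad v(0,\cdot)=v^{\rm in}. \tag{1}
$$

With $f^*$ the convex conjugate of $f$,

$$
v(t,x)=\min_{\xi(t)=x}\Big\{v^{\rm in}(\xi(0),u)+\int_0^t\big(f^*(\dot\xi)+G(t',\xi,u)\big)\,dt'\Big\}.
$$

We use the following classical facts [6, Chapter 6]. Minimizers exist, and limits of minimizers are minimizers. Each minimizer is a characteristic $\xi(\cdot,z)$, that is,

$$
\dot\xi=f'(p),\quad \dot p=g(t,\xi,u),\quad \xi(0)=z,\quad p(0)=y^{\rm in}(z,u).
$$

If $\xi(\cdot,z)$ is a minimizer for $(T,x)$ and $0\le t<T$, then $\xi_z(t,z)>0$, and $\xi(\cdot,z)$ is the only minimizer for $(t,\xi(t,z))$.

**(A2)** For $u=u^*$ and $|x|\le R$, the point $(T,x)$ has at most two minimizers, and each satisfies $\xi_z(T,z)>0$.

Thus no characteristics focus and no shocks collide in the observed region at time $T$. Nothing is assumed about earlier times.

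If $(T,x_0)$ has one minimizer, then $v$ is smooth in $(t,x,u)$ near $(T,x_0,u^*)$. If it has two, with feet $z^-<z^+$, then the characteristics starting near $z^\pm$ carry smooth solutions $v^\pm$ of the equation in (1). Near $(T,x_0,u^*)$ we then have

$$
v=\min\{v^-,v^+\},\qquad p^\pm:=v^\pm_x,\qquad q:=p^--p^+>0. \tag{2}
$$

The shock position $\sigma(t,u)$ solves $v^-=v^+$ and is smooth. Consequently $J$ is smooth near $u^*$, and the next assumption makes sense.

**(A3)** $\nabla J(u^*)=0$, and $\nabla^2J(u^*)$ is coercive.

## 3. Runge–Kutta discretization of the optimal control problem

Take nodes $x_j=-X+jh$, $0\le j\le m$, with $h=2X/m$, and times $t_n=n\tau$, with $\tau=T/N$. The unknown $y_j$, $0\le j<m$, belongs to the cell $[x_j,x_{j+1}]$. Let $y^{\rm in}_j$ and $g_j$ be cell averages. Put $F_0=F_m=0$ and

$$
F_j=\frac{f(y_{j-1})+f(y_j)}2-\varepsilon\,\frac{y_j-y_{j-1}}h\quad(0<j<m),\qquad
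\mathcal F_j(t,y,u)=-\frac{F_{j+1}-F_j}h+g_j(t,u).
$$

An explicit $s$-stage Runge–Kutta scheme, with stage times $t_{ni}=t_n+\tau\sum_la_{il}$, gives

$$
(\mathrm{DP})\quad
\begin{cases}
\text{minimize} & \Phi(u)+h\sum_j\psi(x_j,y_j^N)\\
\text{subject to} & y^0=(y_j^{\rm in}(u))_j,\\
& Y^{ni}=y^n+\tau\sum_{l<i}a_{il}\,\mathcal F(t_{nl},Y^{nl},u),\\
& y^{n+1}=y^n+\tau\sum_ib_i\,\mathcal F(t_{ni},Y^{ni},u).
\end{cases}
$$

Let $J_h(u)$ be the cost after elimination of the states.

**(A4)** The weights satisfy $b_i>0$ and $\sum_ib_i=1$. The scheme is strong stability preserving [20]: for some $\kappa\ge1$, each stage after the first, and the new value, can be written as a convex combination of explicit Euler steps of lengths in $[0,\kappa\tau]$ from earlier stages.

**(A5)** The number $X$ is fixed and satisfies (3) below. For a fixed $\alpha\in(0,1/2]$,

$$
h^{1-\alpha}\le\varepsilon\le h^\alpha,\qquad h^3\le\tau\le h^2/(4\kappa\varepsilon).
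$$

Examples for (A4) are listed in Appendix A. Assumptions (A1), (A2), (A4), and (A5) are in force from now on, and $h$ is sufficiently small. Constants $c,C>0$ do not depend on the mesh. We write

$$
\pi=(\varepsilon,\ h/\varepsilon,\ \tau/\varepsilon),\qquad \delta=\max_i\pi_i\le h^\alpha .
$$

### 3.1. Stability

Let $\bar y=1+\sup|y^{\rm in}|+s\kappa T\sup|g|$, with suprema over $|u-u^*|\le1$ and $|t|\le T+1$. In this section we alter $f$ outside $[-\bar y-1,\bar y+1]$ so that its derivatives are bounded. Lemma 1(a) shows that this does not change the discrete solution. With $\Lambda=\sup|f'|$, we require

$$
X\ge R+3+2s\kappa(1+\Lambda)T. \tag{3}
$$

Let $D_\pm$ be the one-sided difference quotients. The discrete potential $v_j=h\sum_{l<j}y_l$ satisfies $y=D_+v$. It is advanced by the same Runge–Kutta scheme, with right-hand side $G$ at the two end nodes and

$$
H_h(t,v)=-\tfrac12\big(f(D_-v)+f(D_+v)\big)+\varepsilon D_+D_-v+G
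$$

at the other nodes.

For small $h$ we have $h\Lambda\le2\varepsilon$, so the numbers $\varepsilon/h^2\pm f'/(2h)$ lie in $[0,2\varepsilon/h^2]$. Hence an Euler step of length at most $\kappa\tau$ has the following two properties.

- Its Jacobian in $y$ is nonnegative with column sums one. It is therefore nonexpansive in $\|y\|_1=h\sum_j|y_j|$.
- As a map of potentials, it is order preserving and commutes with the addition of constants.

By (A4), the full Runge–Kutta step inherits both properties.

**Lemma 1.** *The following hold for controls in the unit ball about $u^*$.*

(a) *All discrete states and stage values lie in $[-\bar y,\bar y]$.*

(b) *In the norm $\|\cdot\|_1$, they are Lipschitz continuous in $u$, uniformly in the mesh. Their $k$th derivatives in $u$ are $O(h^{-\nu_k})$ for some $\nu_k$.*

(c) *As $h\to0$, $v_j^n-v(t_n,x_j)\to0$ uniformly in $n$, $j$, and $u$.*

*Proof.* (a) Write $f(y_j)=\bar a_jy_j$ with $|\bar a_j|\le\Lambda$. Apart from the source, an Euler step of length $\tau'$ multiplies $y$ by a nonnegative tridiagonal matrix $P$ with column sums one and

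$$
P_{j\pm1,j}=\tau'\big(\varepsilon/h^2\pm\bar a_j/(2h)\big).
$$

It follows that

$$
\sum_i\cosh(x_i/\varepsilon)P_{ij}\le\big(1+2(1+\Lambda)\tau'/\varepsilon\big)\cosh(x_j/\varepsilon).
$$

This includes the end columns, where mass only moves toward smaller weights. At every step and stage, therefore,

$$
h\sum_j\cosh(x_j/\varepsilon)|y_j|\le C\exp\big((R+1+2s\kappa(1+\Lambda)T)/\varepsilon\big).
$$

By (3),

$$
|y_j|\le Ch^{-1}e^{-1/\varepsilon}\quad\text{for }|x_j|\ge X-1. \tag{4}
$$

At an interior cell, an Euler step is order preserving in $y$ and preserves constants apart from the source. Its result is thus bounded by $\max|y|+\tau'\sup|g|$. Together with (4), this proves (a) by induction.

(b) The Lipschitz bound follows from nonexpansiveness. A step has the form $y\mapsto y+\tau\mathcal K(y,u)$, where each derivative of $\mathcal K$ is bounded by a power of $1/h$. Differentiate the recursion $k$ times in $u$. The $k$th derivative of $y^n$ is multiplied by a matrix of norm one. All other terms carry a factor $\tau$ and contain only lower derivatives. Summation in $n$ and induction on $k$ give the bound.

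(c) The scheme for the potential is monotone and consistent with (1). Comparison gives $|v_j^n-v^{\rm in}(x_j)|\le Ct_n$. By (4), the potential converges to $v$ for $|x|\ge X-1$, where $v$ is independent of $x$. Extend it constantly beyond $\pm X$.

By the argument of Barles and Souganidis [3], its upper and lower relaxed limits are a bounded subsolution and a bounded supersolution of (1) with the correct initial value. Both therefore equal $v$. The argument also applies when $u$ varies with $h$, because by (A1) the data then have subsequences converging with all derivatives. This gives uniformity in $u$. ∎

### 3.2. Approximate solutions

For a function $V(t,x)$, define the stage slopes and the residual by

$$
K_i=H_h\Big(t+\tau\sum_la_{il},\ V+\tau\sum_{l<i}a_{il}K_l\Big),\qquad
\mathcal R(V)=\frac{V(t+\tau,x)-V(t,x)}\tau-\sum_ib_iK_i .
$$

In this subsection, $\pi$ is a free parameter in a small cube $[0,\pi_0]^3$, and

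$$
\varepsilon=\pi_1,\qquad h=\pi_1\pi_2,\qquad \tau=\pi_1\pi_3 .
$$

Difference quotients are read as averages of derivatives. For example, $D_+V=\int_0^1V_x(t,x+rh)\,dr$. They are then smooth in $\pi$ on the closed cube.

Let $\mathcal B$ be the class of smooth functions of $(t,x,u,\pi)$ all of whose derivatives are bounded. Each construction below uses finitely many translations of size $O(h+\tau)$. We absorb them by starting on a slightly larger domain and reducing $\pi_0$, so the domains in $(t,x,u)$ do not depend on the order $M$ of the approximation.

**Lemma 2.** *Let $\xi(\cdot,z)$ be a characteristic for $u^*$ with $\xi_z>0$ on $[0,T]$, and let $v^\circ$ be the smooth solution carried by the nearby characteristics. Fix a small $r>0$ and put*

$$
\Omega(r)=\{(t,x):-r<t<T+r,\ |x-\xi(t,z)|<r\}.
$$

*For $u$ near $u^*$ and every $M\ge1$, there is $V^\circ\in v^\circ+\varepsilon\mathcal B$ on $\Omega(r)$ with*

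$$
V^\circ(0,\cdot)=v^{\rm in},\qquad \mathcal R(V^\circ)\in\varepsilon^M\mathcal B .
$$

*Near a characteristic, $V^\circ$ depends on $v^{\rm in}$ only through its values near the foot.*

*Proof.* At $\varepsilon=0$ we have $\mathcal R(V)=V_t+f(V_x)-G$. Hence $\mathcal R(v^\circ)\in\varepsilon\mathcal B$. If $V\in v^\circ+\varepsilon\mathcal B$ and $A\in\varepsilon^j\mathcal B$, $j\ge1$, Taylor's formula gives

$$
\mathcal R(V+A)-\mathcal R(V)-\big(A_t+f'(v^\circ_x)A_x\big)\in\varepsilon^{j+1}\mathcal B .
$$

Suppose $\mathcal R(V)\in\varepsilon^j\mathcal B$. Solve $A_t+f'(v^\circ_x)A_x=-\mathcal R(V)$ with $A(0,\cdot)=0$ by integration along characteristics. Then $\mathcal R(V+A)\in\varepsilon^{j+1}\mathcal B$. Induction proves all the assertions. ∎

Now suppose $(T,x_0)$ has two minimizers. Let $V^\pm$ be given by Lemma 2, and let $\mathcal O$ be a small neighborhood of $(T,x_0)$ on which (2) holds with $q$ bounded away from zero. Put $\Theta=V^--V^+$.

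Fix a smooth function $\chi(\theta)$ equal to $0$ for $\theta\le-1$ and to $1$ for $\theta\ge1$. We use three classes of functions of $(\theta,t,x,u,\pi)$, with $\theta\in\mathbb R$.

- $\mathcal S$ consists of the smooth functions whose derivatives of all orders, including order zero, are $O(e^{-c_0|\theta|/4})$.
- $\mathcal S_j$ consists of the finite sums of elements of $\mathcal S$ multiplied by monomials of degree $j$ in $\pi$.
- $\mathcal A$ consists of the functions $(1-\chi)A^-+\chi A^++S$ with $A^\pm\in\mathcal B$ and $S\in\mathcal S$. We call $A^\pm$ the limits.

The class $\mathcal A$ is closed under products and under composition with smooth functions, and $\mathcal S$ is an ideal in it.

Define

$$
Q(w)=(1-w)f(p^-)+wf(p^+)-f(p^--qw).
$$

By convexity, $Q>0$ on $(0,1)$, $Q(0)=Q(1)=0$, and

$$
Q'(0)\ge c_0q^2/2,\qquad Q'(1)\le-c_0q^2/2. \tag{5}
$$

The profile equation $q^2w_\theta=Q(w)$ therefore has a solution increasing from $0$ to $1$, unique up to translation in $\theta$. By (5), the solution with $w(0)=1/2$ satisfies $w-\chi\in\mathcal S$. Translate it, smoothly in $(t,x,u)$, so that

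$$
W_0(\theta):=\int_{-\infty}^\theta w\quad\text{satisfies}\quad W_0-\theta\chi\in\mathcal S .
$$

**Lemma 3.** *There is $W\in W_0+\mathcal S_1$ such that*

$$
V=V^--\varepsilon\,W(\Theta/\varepsilon,t,x,u,\pi) \tag{6}
$$

*satisfies $|\mathcal R(V)|\le C\delta^M$ on $\mathcal O$.*

*Proof.* Let each $A\in\mathcal A$ represent the function $A(\Theta/\varepsilon,t,x,u,\pi)$. The operator $\varepsilon\partial_x$ is represented by $\Theta_x\partial_\theta+\varepsilon\partial_x$. A translation of $x$ by $rh$ is represented by that translation together with a translation of $\theta$ by

$$
\pi_2\int_0^r\Theta_x(t,x+r'h)\,dr'.
$$

Translations in time are analogous, with $\pi_3$ in place of $\pi_2$. These operations preserve $\mathcal A$ and $\mathcal S$, and they act in the ordinary way on the limits. At $\pi=0$ the translations are the identity.

Let $W\in W_0+\mathcal S$. Then $V_x$ and $V_t$ are represented by elements of $\mathcal A$ with limits $V_x^\pm$ and $V_t^\pm$. The function $H_h(t,V)-G$ is obtained from $V_x$ by translation, averaging, application of $\varepsilon\partial_x$, and composition with $f$. The $x$-derivative of the $i$th stage function is

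$$
V_x+\pi_3\sum_{l<i}a_{il}\,\varepsilon\partial_xK_l .
$$

By induction on $i$, all $K_i$ are represented in $\mathcal A$. Thus $\mathcal R(V)$ is represented by an element $\mathcal E[W]\in\mathcal A$ with limits $\mathcal R(V^\pm)$. Since $v_t^\pm=G-f(p^\pm)$,

$$
\mathcal E[W]=q^2W_{\theta\theta}-Q(W_\theta)\quad\text{at }\pi=0. \tag{7}
$$

Put $\mathcal E_0[W]=\mathcal E[W]-(1-\chi)\mathcal R(V^-)-\chi\mathcal R(V^+)$. By (7), $\mathcal E_0[W_0]\in\mathcal S_1$. None of the operations above acts on $\pi$. Hence, for $W\in W_0+\mathcal S_1$ and $A\in\mathcal S_j$, $j\ge1$, Taylor's formula and (7) give

$$
\mathcal E_0[W+A]-\mathcal E_0[W]-\mathcal LA\in\mathcal S_{j+1},\qquad
\mathcal LA:=q^2A_{\theta\theta}-Q'(w)A_\theta. \tag{8}
$$

The operator $\mathcal L$ maps $\mathcal S$ onto $\mathcal S$. Indeed, given $S\in\mathcal S$, solve

$$
q^2Z_\theta=Q'(w)Z+S,\qquad Z(0)=0.
$$

By (5), this equation is exponentially stable forward as $\theta\to\infty$ and backward as $\theta\to-\infty$, with limiting rates at least $c_0/2$. Applying this to the equation and its derivatives shows that $Z\in\mathcal S$. The function $w_\theta$ solves the homogeneous equation and has integral one. After subtracting a multiple of it, we may assume $\int Z\,d\theta=0$. Then $A=\int_{-\infty}^\theta Z$ belongs to $\mathcal S$, and $\mathcal LA=S$.

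By (8), we can now improve $\mathcal E_0[W]$ successively until it belongs to $\mathcal S_M$. Since $\mathcal R(V^\pm)=O(\varepsilon^M)$, the lemma follows. ∎

### 3.3. Convergence

The functions just constructed say nothing about the region where a shock was formed. The next result shows that this region does not affect the discrete solution near the final time, to any order.

**Proposition 1.** *Let $|x_0|\le R$. Take $V$ from Lemma 2 if $(T,x_0)$ has one minimizer, and from Lemma 3 if it has two. There are neighborhoods of $(T,x_0)$ and $u^*$, independent of $M$, in which*

$$
|v_j^n-V(t_n,x_j)|\le C\delta^M .
$$

*Proof.* Consider two minimizers $\xi^\pm$, with tubes $\Omega^\pm(r)$, restricted here to $0\le t\le T$. Choose $t'<t''<T$ such that both curves lie in $\mathcal O$ on $[t',T]$. Each curve is the unique minimizer for its points before time $T$. Thus, for small $r$ and $u$ near $u^*$:

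- the parts of $\Omega^\pm(3r)$ with $t\ge t'$ lie in $\mathcal O$;
- the parts with $t\le t''$ are disjoint, and $v=v^\pm$ on them;
- $v^\mp\ge v^\pm+c$ on the part of $\Omega^\pm(3r)$ with $t'\le t\le t''$.

By (3), the tubes stay away from $x=\pm X$.

Choose a smooth $\beta(x)\ge0$ that vanishes near $z^\pm$ and equals one outside two small intervals about these points. Take the intervals so small that the characteristics issuing from them remain in $\Omega^\pm(r/2)$.

Apply Lemmas 2 and 3 with initial value $v^{\rm in}+\mu\beta$, where $|\mu|$ is small and fixed. The perturbed smooth solutions equal $v^\pm+\mu$ outside $\Omega^\pm(r)$. On $\Omega^-(2r)\cup\Omega^+(2r)$, define $V_\mu$ by (6) for $t\ge(t'+t'')/2$, and by the respective function of Lemma 2 at earlier times. For $t'\le t\le t''$, the two definitions differ by $O(e^{-c/\varepsilon})$.

Let $\mu>0$. We show by induction on $n$ that

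$$
v_j^n\le V_\mu(t_n,x_j)+C\delta^M\quad\text{in }\Omega^-(2r)\cup\Omega^+(2r). \tag{9}
$$

At $n=0$ the inequality holds without an error term, because $\beta\ge0$.

At points outside $\Omega^-(r)\cup\Omega^+(r)$ we have $V_\mu=v+\mu+O(\varepsilon)$. By Lemma 1(c), the inequality holds there without an error term as well.

At any other grid point, the stencil of the preceding step lies in $\Omega^-(2r)\cup\Omega^+(2r)$. The step preserves order and commutes with constants, so the error term increases by at most $\tau\sup|\mathcal R(V_\mu)|\le C\tau\delta^M$. The change of definition adds $O(e^{-c/\varepsilon})$ once. Summation proves (9).

The same argument gives $v_j^n\ge V_{-\mu}(t_n,x_j)-C\delta^M$. Since $\beta$ vanishes near $z^\pm$ and the constructions are local, $V_\mu=V_{-\mu}=V$ in a fixed neighborhood of $(T,x_0)$. This proves the claim. For one minimizer, the proof is the same with a single tube and no change of definition. ∎

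We will use the following elementary estimate. If $E$ is smooth on a ball in $U$, then on the concentric ball of half the radius, for all small $\Delta>0$,

$$
\|D^kE\|\le C_k\big(\Delta^{-k}\sup|E|+\Delta\sup\|D^{k+1}E\|\big). \tag{10}
$$

It follows by comparing a $k$th directional derivative with the $k$th difference quotient of step $\Delta$, and then polarizing.

**Theorem 1.** *Suppose (A1), (A2), (A4), and (A5) hold. There is a ball $\mathbb B$ about $u^*$ with the following property. For all integers $k\ge0$ and $p\ge1$ there is a polynomial $P(u;\pi)$ in $\pi$, whose coefficients have bounded derivatives of all orders on $\mathbb B$, such that for small $h$*

$$
\big\|J_h-J-\varepsilon P(\cdot\,;\varepsilon,h/\varepsilon,\tau/\varepsilon)\big\|_{C^k(\mathbb B)}\le Ch^p .
$$

*In particular, $\|J_h-J\|_{C^k(\mathbb B)}\le C\varepsilon$ for every $k$.*

*Proof.* Cover $[-R,R]$ by finitely many neighborhoods from Proposition 1, and let $\varphi$ belong to a subordinate partition of unity. Replacing $y_j^N$ by $D_+V(T,x_j)$ changes $h\sum_j\varphi(x_j)\psi(x_j,y_j^N)$ by $O(\delta^M/h)$.

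The $M$th derivative in $x$ of $\varphi\,\psi(x,D_+V)$ is $O(\varepsilon^{-M})$. By the Euler–Maclaurin formula, the resulting sum differs by $O((h/\varepsilon)^M)$ from

$$
I=\int\varphi(x)\,\psi(x,D_+V(T,x))\,dx .
$$

We claim that $I$ is a function of $(u,\pi)$ in $\mathcal B$ and equals $\int\varphi\,\psi(x,y(T,x))\,dx$ at $\varepsilon=0$. This is immediate in the case of one minimizer.

In the case of two, the integrand is represented by an element of $\mathcal A$ with limits $\varphi\,\psi(x,D_+V^\pm)$. Since $\Theta_x\ge c$, we can use $z=\Theta(T,x)$ as the variable of integration. We obtain $I=\int A(z/\varepsilon,z)\,dz$, where $A$ is again of class $\mathcal A$ and has compact support in $z$. Hence

$$
I=\int_{z<0}A^-(z)\,dz+\int_{z>0}A^+(z)\,dz
+\varepsilon\int\big(A(\theta,\varepsilon\theta)-A^{\operatorname{sgn}\theta}(\varepsilon\theta)\big)\,d\theta .
$$

Exponential decay in $\theta$ permits differentiation of the last integral to any order in $(u,\pi)$. At $\varepsilon=0$, the first two terms give the exact integral. This proves the claim.

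Summing over the partition of unity, we find $E_M\in\mathcal B$ such that

$$
|J_h-J-\varepsilon E_M(\cdot,\pi)|\le Ch^{\alpha M-1}
$$

on a ball independent of $M$. By Lemma 1(b), the derivatives of this difference up to order $k+1$ are $O(h^{-\nu})$, where $\nu$ does not depend on $M$.

Apply (10) with $\Delta=h^{\nu+p}$, choosing $M$ so that $\alpha M-1\ge p+k(\nu+p)$. The difference is then $O(h^p)$ in $C^k$ on the ball of half the radius. Finally, replace $E_M$ by its Taylor polynomial in $\pi$ of degree at least $p/\alpha$. ∎

**Corollary 1.** *Suppose (A1)–(A5) hold and $h$ is small.*

(a) *On a mesh-independent ball about $u^*$, $J_h$ is uniformly strongly convex. Its unique minimizer $u_h$ there satisfies $|u_h-u^*|\le C\varepsilon$.*

(b) *Let $\varepsilon=h^{1/2}$ and let $p\ge1$ be an integer. For $0\le i<2p$, let $J_{(i)}$ be the discrete cost with parameters $(4^{-i}h,2^{-i}\varepsilon,8^{-i}\tau)$. Determine $\omega_i$ by*

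$$
\sum_i\omega_i=1,\qquad \sum_i\omega_i2^{-il}=0\quad(1\le l<2p).
$$

*Then $\sum_i\omega_iJ_{(i)}=J+O(h^p)$ in every $C^k(\mathbb B)$, and this function has a strict local minimizer within $Ch^p$ of $u^*$.*

*Proof.* Part (a) follows from (A3) and Theorem 1 with $k=2$.

In (b), all the meshes satisfy (A5), and the Vandermonde system for the $\omega_i$ is nonsingular. A monomial $\pi_1^{l_1}\pi_2^{l_2}\pi_3^{l_3}$ in $\varepsilon P$ has weight $l=l_1+l_2+2l_3\ge1$. It is $O(h^{l/2})$, and on the $i$th mesh it is multiplied by $2^{-il}$. The combination therefore removes all terms of weight less than $2p$, and the others are $O(h^p)$. The assertion about the minimizer follows as in (a). ∎

## 4. IR for the discretized problem

Collect all states and stage values in a vector $\mathbf y$, and write the constraints of (DP) as $\ell(\mathbf y,u)=0$. The Lagrangian is

$$
L(\mathbf y,u,\lambda)=\Phi(u)+h\sum_j\psi(x_j,y_j^N)+\lambda^T\ell(\mathbf y,u).
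$$

The equation $\nabla_{\mathbf y}L=0$ is the discrete costate equation. We measure state errors in the norm

$$
\|\mathbf y\|^2=\tau h\sum_{n,i,j}b_i|Y_j^{ni}|^2 .
$$

**IR Algorithm**

**Step 0 (initialization).** Choose $u^{(0)}$, $\eta\in[0,1)$, and an exponent $K$.

**Step k.1 (feasibility phase).** With $u=u^{(k)}$ fixed, find $(\mathbf y,\lambda)$ such that

$$
\|\ell\|_\infty+\|\nabla_{\mathbf y}L\|_\infty\le h^K\min\{1,|\nabla_uL|^2\}. \tag{11}
$$

**Step k.2 (optimality phase).** Restrict the quadratic Taylor model of $L(\cdot,\cdot,\lambda)$ at $(\mathbf y,u)$ to the tangent plane $\ell'(\mathbf y,u)(\mathbf z,d)=0$. After elimination of $\mathbf z$, it is $\langle\gamma,d\rangle+\frac12\langle Bd,d\rangle$ up to a constant. Find $d$ with

$$
|Bd+\gamma|\le\eta|\gamma|, \tag{12}
$$

and set $u^{(k+1)}=u^{(k)}+d$.

One forward and one backward sweep make the left side of (11) zero. In that case $\gamma=\nabla_uL=\nabla J_h(u)$ and $B=\nabla^2J_h(u)$. If also $\eta=0$, we say that the phases are exact. The algorithm is then Newton's method for $J_h$.

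**Lemma 4.** *There is $\nu$ with the following property. Let $|u-u^*|\le1$, and suppose that $\varrho:=\|\ell\|_\infty+\|\nabla_{\mathbf y}L\|_\infty\le h^\nu$. Then $(\mathbf y,\lambda)$ is within $Ch^{-\nu}\varrho$ of the exact state and costate of $u$ in the maximum norm, and*

$$
|\nabla_uL-\nabla J_h(u)|+|\gamma-\nabla J_h(u)|+\|B-\nabla^2J_h(u)\|\le Ch^{-\nu}\varrho .
$$

*Proof.* The residuals in one time step change its stages and its result by at most $\varrho$ times a fixed power of $1/h$. The steps are nonexpansive, and $N\le Th^{-3}$. Induction over steps and stages bounds the state error in the same way. For large $\nu$, it also keeps all values in the interval where $f$ was not altered.

The same argument for the linearized steps bounds $\ell_{\mathbf y}^{-1}$ by a power of $1/h$. The derivatives of $\ell$ and of the cost up to order three obey such bounds too. The costate, $\nabla_uL$, $\gamma$, and $B$ are sums of products of $\ell_{\mathbf y}^{-1}$, derivatives of order at most two, and the residual $\nabla_{\mathbf y}L$. The mean value theorem gives the remaining estimates after an increase of $\nu$. ∎

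**Theorem 2.** *Suppose (A1)–(A5) hold, $\eta\in[0,1)$, and $K\ge\nu+1$, with $\nu$ from Lemma 4. There are $\rho,C,h_0>0$, independent of the mesh, such that for $h\le h_0$ and $|u^{(0)}-u^*|\le\rho$ the IR algorithm is well defined and*

$$
|u^{(k)}-u_h|\le C\Big(\frac{1+\eta}2\Big)^k|u^{(0)}-u_h| .
$$

*If $\eta=0$, then*

$$
|u^{(k+1)}-u_h|\le C|u^{(k)}-u_h|^2. \tag{13}
$$

*The restored states satisfy $\|\mathbf y^{(k)}-\mathbf y_h\|^2\le C|u^{(k)}-u_h|$, where $\mathbf y_h$ is the discrete state of $u_h$.*

*Proof.* By Theorem 1 and Corollary 1, $\nabla^2J_h$ is uniformly coercive, bounded, and Lipschitz continuous on a fixed ball. In particular, $\Gamma(u):=|\nabla J_h(u)|$ is uniformly comparable to $|u-u_h|$ there.

By (11) and Lemma 4, the errors in that lemma are at most $\frac12\min\{1,|\nabla_uL|^2\}$ for small $h$. Hence $|\nabla_uL|\le2\Gamma(u)$, and these errors are at most $2\Gamma(u)^2$.

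For small $\Gamma(u)$, it follows that $B$ is uniformly coercive. Thus (12) can be satisfied, and it implies $|d|\le C\Gamma(u)$. As in the theory of inexact Newton methods [9], Taylor's formula gives

$$
\Gamma(u+d)\le|\nabla J_h(u)+\nabla^2J_h(u)d|+C|d|^2\le\eta\,\Gamma(u)+C\,\Gamma(u)^2 .
$$

For small $\rho$ and $h$, induction shows that the iterates remain in the ball and that $\Gamma$ decreases at least by the factor $(1+\eta)/2$. This proves the estimates for the controls. The estimate for the states follows from Lemma 1(a), Lemma 1(b), and Lemma 4. ∎

**Corollary 2 (mesh independence principle).** *Suppose (A1)–(A5) hold, the phases are exact, and $u^{(0)}$ is sufficiently close to $u^*$. Let $\hat u^{(k)}$ be the Newton iterates for the continuous cost $J$, with $\hat u^{(0)}=u^{(0)}$. Then*

$$
\sup_k|u^{(k)}-\hat u^{(k)}|\le C\varepsilon .
$$

*For each $\mathrm{tol}>0$ and all sufficiently small $h$, the first indices with $|u^{(k)}-u_h|<\mathrm{tol}$ and with $|\hat u^{(k)}-u^*|<\mathrm{tol}$ differ by at most one.*

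*Proof.* The Newton map of $J$ has derivative zero at $u^*$, so it is a contraction with factor $1/2$ on a small ball. By Theorem 1, the Newton map of $J_h$ differs from it by $O(\varepsilon)$ there. This gives the first assertion.

Let $k$ be the first index for the continuous iteration. Its error at step $k$ is less than $\mathrm{tol}$, and its errors up to step $k-2$ are at least $2\,\mathrm{tol}$. For small $h$, the discrete index is therefore $k-1$ or $k$. ∎

## 5. Comparison with Newton's method

As in [16], Newton's method now means the full-step iteration for the system $\nabla L=0$ in all the unknowns $(\mathbf y,u,\lambda)$. Here $f$ is the original, unaltered flux.

From an exactly restored point, Newton's method and IR with $\eta=0$ take the same first step in the control. Newton's method keeps the linear prediction of the state, whereas IR restores the state. The prediction places a spike on the old shock instead of moving it. We show that each later Newton step can reduce this error only by a bounded factor.

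**Theorem 3.** *Suppose (A1)–(A5) hold and $g$ is independent of $u$ for $t$ near $T$. Suppose the state of $u^*$ has a shock in $[-R,R]$ at time $T$, with $\sigma_u(T,u^*)\bar u\ne0$ for some $\bar u\in U$. Fix a sufficiently small $\rho>0$, and start Newton's method at $u^{(0)}=u^*+\rho\bar u$ with its exact discrete state and costate. Then there is $c>0$ such that, for all small $h$ and as long as the iterates exist,*

$$
\|\mathbf y^{(k)}-\mathbf y_h\|\ge\varepsilon^{-1/4}\qquad\text{for }1\le k\le c\log(1/h).
$$

*Proof.* Fix $T_1<T_2<T$, with $T_1$ close to $T$. We introduce the weights

$$
\phi_j=\min\{1,(X-|x_j|)/\varepsilon\},\qquad \bar\phi_j=\tfrac12(\phi_j+\phi_{j+1}),
$$

$$
\zeta_k(t)=\max\{0,\min\{t-T_1,\ T_2+k\tau-t\}\}.
$$

For $k=O(\log(1/h))$, the support of $\zeta_{k+1}$ ends before $T$. Let $E_k$ be the weighted error of the $k$th iterate, defined by

$$
E_k^2=\tau h\sum_{n,i,j}\zeta_k(t_n)^2\,b_i\,\bar\phi_j\,\big|(Y^{(k)}-Y_h)_j^{ni}\big|^2 .
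$$

Then $E_k\le T\|\mathbf y^{(k)}-\mathbf y_h\|$. Moreover, $h\sum_j1/\bar\phi_j\le C(1+\varepsilon\log(1/h))\le C$, so every grid function $e$ satisfies

$$
\|e\|_1\le C\Big(h\sum_j\bar\phi_je_j^2\Big)^{1/2}. \tag{14}
$$

*Step 1: the first iterate.* The first Newton step changes the control by $d$ and the state by $D_u\mathbf y(u^{(0)})d$. By (13) and Corollary 1(a),

$$
d=-\rho\bar u+O(\rho^2+\varepsilon).
$$

Hence $|\sigma_u(t,u^{(0)})d|\ge c\rho$ on $[T_1,T]$.

Apply (10) to $y_j^n-D_+V(t_n,x_j)$ near the shock. Its values are $O(\delta^M/h)$ by Proposition 1. Its second derivatives in $u$ are bounded by a power of $1/h$ that does not depend on $M$. For large $M$, its first derivative is therefore bounded.

The function $D_+V$ is represented by an element of $\mathcal A$ that equals $p^--qw$ at $\pi=0$. Also, $(v^--v^+)_u=-q\sigma_u$ on the shock. Thus, at nodes with $|x_j-\sigma(t_n,u^{(0)})|\le\varepsilon$,

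$$
\varepsilon\,D_uy_j^n\,d=q^2\,w_\theta(\Theta/\varepsilon)\,\sigma_ud+O(\delta).
$$

There are at least $\varepsilon/h$ such nodes at each time level in $[T_1,T]$, and $\Theta/\varepsilon$ is bounded on them. Since $Y^{n1}=y^n$, $b_1>0$, and the states of $u^{(0)}$ and $u_h$ are bounded, we obtain

$$
E_1\ge c\,\varepsilon^{-1/2}. \tag{15}
$$

*Step 2: later iterates.* Let $Y$ and $\tilde Y$ be the stage values of iterates $k$ and $k+1$. Put $e=Y-Y_h$ and $\tilde e=\tilde Y-Y_h$. By (A1), the error in the linearized flux satisfies, componentwise,

$$
r:=f(Y)+f'(Y)(\tilde Y-Y)-f(Y_h)\le C(1+|e|)|\tilde e|-\tfrac12c_0e^2. \tag{16}
$$

Let $Z^n$ be the discrete potential of the error in $y^n$ at iterate $k+1$. This iterate satisfies the linearized constraints. In particular $\tilde Y^{n1}$ equals its value of $y^n$, so $|Z_j^n|\le\|\tilde e^{n1}\|_1$. On the support of $\zeta_k$ the source does not depend on $u$, so for $0<j<m$

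$$
Z_j^{n}-Z_j^{n+1}=\tau\sum_ib_i\Big(\frac{r_{j-1}^{ni}+r_j^{ni}}2-\varepsilon\frac{\tilde e_j^{ni}-\tilde e_{j-1}^{ni}}h\Big).
$$

Multiply by $h\phi_j\zeta_k(t_n)^2$ and sum by parts, using $\phi_0=\phi_m=0$. This gives

$$
h\sum_{n,j}\big(\zeta_k(t_n)^2-\zeta_k(t_{n-1})^2\big)\phi_jZ_j^n
=\tau\sum_{n,i,j}\zeta_k(t_n)^2b_i\big(h\bar\phi_jr_j^{ni}+\varepsilon(\phi_{j+1}-\phi_j)\tilde e_j^{ni}\big).
$$

We have $|\zeta_k(t_n)^2-\zeta_k(t_{n-1})^2|\le2\tau\zeta_{k+1}(t_n)$. By (14), the left side is at most $CE_{k+1}$ in modulus. The same bound holds for the viscous term on the right, because $\varepsilon|\phi_{j+1}-\phi_j|\le h$ and $\zeta_k\le\zeta_{k+1}$. Now (16) and the Cauchy–Schwarz inequality give

$$
E_k^2\le C(1+E_k)E_{k+1}.
$$

Thus $E_{k+1}\ge E_k/(2C)$ whenever $E_k\ge1$. Together with (15) and $\varepsilon\le h^\alpha$, this proves the theorem. ∎

**Remark 1.** Step 2 uses only the linearized constraints. Changing the Hessian or the multiplier update after the first iteration does not remove the lower bound.

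### 5.1. Example application

Take $U=\mathbb R$, $u^*=0$, $f(y)=y^2/2$, $g=0$, and $y^{\rm in}(x,u)=y^\circ(x-u)$. Let $y^\circ$ be smooth, odd, and compactly supported. On $(-\infty,0]$, let it be nondecreasing up to its maximum and concave afterward, with $(y^\circ)'(0)<-1/T$.

A single shock forms before time $T$ and stays at $x=u$. On $z<0$, the map $\xi(T,z)=z+Ty^\circ(z)$ has positive derivative up to and including its only zero. Hence (A2) holds, and $\sigma_u=1$.

For any $\psi$ allowed by (A1), the integral term of $J$ is smooth near zero. Assumption (A3) then holds with $\Phi(u)=\frac12\omega(u-u_d)^2$, for large $\omega$ and a suitable $u_d$. Start both methods at the same small $u^{(0)}\neq0$, with exact discrete state and costate. IR with exact phases reaches accuracy $\mathrm{tol}$ in the control and the state within $O(\log\log(1/\mathrm{tol}))$ iterations on every fine mesh. Newton's method cannot bring the state error below one during iterations $1\le k\le c\log(1/h)$.

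## 6. Conclusion

For convex scalar conservation laws whose shocks are nondegenerate at the observation time, the discrete cost converges with all its derivatives, although the discrete state sensitivities are in general unbounded. Restoration lets an optimization method use the regularity of the cost. Full-step Newton's method retains the singular state sensitivities, and under the hypotheses of Theorem 3 its iteration count is unbounded under mesh refinement.

The proof uses the potential $v$ and its comparison principle, so it does not cover systems or sources that depend on the state. It also does not cover running costs that observe the birth or collision of shocks. We do not know the weakest feasibility tolerance that can replace (11), or the true growth rate of the Newton iteration count.

## Appendix A. Some admissible Runge–Kutta schemes

Let $\mathsf E$ denote an explicit Euler step of length $\tau$, taken at the appropriate stage time. The following schemes [20] satisfy (A4) with $\kappa=1$.

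- Explicit Euler: $y^{n+1}=\mathsf E y^n$.
- Heun, with weights $(\frac12,\frac12)$: $Y^{n2}=\mathsf Ey^n$ and $y^{n+1}=\frac12y^n+\frac12\mathsf EY^{n2}$.
- Shu–Osher, with weights $(\frac16,\frac16,\frac23)$: $Y^{n2}=\mathsf Ey^n$, $Y^{n3}=\frac34y^n+\frac14\mathsf EY^{n2}$, and $y^{n+1}=\frac13y^n+\frac23\mathsf EY^{n3}$.
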